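# Smith and Frobenius forms of quasiseparable and small-treewidth matrices in randomized time quasi-linear in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a field, matrices of small quasiseparable order or small treewidth $s$ can be eliminated in time linear in their dimension $n$. The general algorithms for their invariant factors take at least quadratic time. We give a Monte Carlo algorithm that computes the whole Smith form of such a matrix over $\mathbb Z$ or $K[x]$, whatever its rank, in $\tilde O(ns^{\omega-1}b)$ bit or field operations. The input is either a quasiseparable generator with entries in the ring, or a sparse matrix with a tree decomposition, and $b$ bounds the bit length or degree of its entries. It follows that the Frobenius normal form of a quasiseparable matrix over any field $K$ can be computed from a generator in $\tilde O(ns^{\omega-1})$ operations. The sandpile group of a planar graph costs $O(n^{1.69})$ bit operations. Transformation matrices are not computed. The algorithm uses a new hierarchical representation of the cokernel, in which each compression is exact after multiplication by a short ring element. A second pass recovers the lost torsion, working modulo these elements and only where they occur.

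## 1. Introduction

This paper is about the normal forms of two classes of structured matrices, both of which contain the banded matrices.

**Definition 1.** An $n\times n$ matrix $A$ is *quasiseparable of order $s$* if $A_{1..k,\,k+1..n}$ and $A_{k+1..n,\,1..k}$ have rank at most $s$ for every $k$. A *tree decomposition* of a matrix is a tree decomposition of the bipartite graph that joins row $i$ to column $j$ when $A_{ij}\neq0$.

**Elimination over a field.** Eidelman and Gohberg (1999) showed that quasiseparable matrices have generators supporting the basic operations in time linear in $n$. Pernet and Storjohann (2018) brought fast matrix multiplication to this setting with their Recursive Rank Revealing (RRR) and Bruhat generators. They reach $\tilde O(ns^{\omega-1})$ for products and for inverses of strongly regular matrices. Pernet, Signargout and Villard (2023) compare the Bruhat format with the block sequentially semiseparable (SSS) generators of Chandrasekaran et al. (2005). For treewidth $s$, elimination over any field costs $O(ns^3)$ by Fomin et al. (2018) and $O(ns^{\omega-1})$ by Solomonik (2025). Alon and Yuster (2013) treat matrices with small separators.

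**Normal forms.** For dense matrices, the following forms cost one matrix product up to logarithmic factors:

- the Frobenius form (Storjohann, 2001);
- the Smith form over $K[x]$ (Storjohann, 2003);
- the Smith form of a nonsingular integer matrix (Birmpilis, Labahn and Storjohann, 2020).

Structure has mostly been exploited through matrix-vector products. This is the approach of Giesbrecht (2001), Dumas, Saunders and Villard (2001) and Eberly et al. (2007) over $\mathbb Z$, and of Villard (2000) for the Frobenius form. Elsheikh et al. (2012) and Giesbrecht (2026) use it modulo prime powers. All these bounds are at least quadratic in $n$. We know of no earlier subquadratic algorithm for the Smith or Frobenius form of a general matrix in either class, even for bounded $s$.

**Context and motivation.** Quasiseparable matrices were largely developed for eigenvalue problems, and the exact form of such a problem is to find invariant factors. Structured elimination does not give them directly. It replaces a block by a Schur complement, which preserves determinants but loses other information. For example, $\left[\begin{smallmatrix}p&1\\0&p\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}p&0\\0&p\end{smallmatrix}\right]$ have the same pivot and the same Schur complement, but different Smith forms. Elimination modulo the determinant avoids this loss, but it performs $\Omega(n)$ operations on elements that may have length $\Omega(n)$.

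**Contribution.** We show that, up to logarithmic factors, all invariant factors cost no more than $n/s$ products of $s\times s$ matrices with entries as short as those of the input.

**Theorem 2.** *Let $R=\mathbb Z$, or $R=K[x]$ for any field $K$. Let $A$ be a matrix over $R$ with at most $n$ rows and $n$ columns, of any rank, and let $1\le s\le n$. Suppose $A$ is given in one of two ways:*

1. *by a block SSS, RRR or Bruhat generator of order $s$ with entries in $R$;*
2. *by its nonzero entries and a tree decomposition of width $s$ with $O(n)$ bags.*

*Let $b\ge1$ bound the bit length or degree of the given entries. A Monte Carlo algorithm computes the Smith form of $A$, with probability at least $3/4$, in $\tilde O(ns^{\omega-1}b)$ bit operations or operations in $K$.*

The output is canonical, so a majority vote reduces the error probability at will. Table 1 compares the costs. Corollary 22 gives applications to the Frobenius form, integer homology, sandpile groups and linear Diophantine systems.

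| | Dense | Black box | This paper |
|---|---|---|---|
| Smith form over $\mathbb Z$ | $n^\omega b$ | $n^{2.66}$ | $ns^{\omega-1}b$ |
| Smith form over $K[x]$ | $n^\omega b$ | | $ns^{\omega-1}b$ |
| Frobenius form | $n^\omega$ | $\mu n^2$ | $ns^{\omega-1}$ |
| Smith form over $\mathbb Z/p^e$ | $n^\omega$ | $n^{3-1/(\omega-1)}$ for $e=2$ | $ns^{\omega-1}$ |

*Table 1. Costs up to logarithmic factors. The black-box column assumes a quasi-linear matrix-vector product; its first entry is for short entries and classical matrix arithmetic. The number of distinct invariant factors is $\mu$. The last row counts operations in $\mathbb Z/p^e$ for a prime $p$, and our algorithm for that row is deterministic.*

The proof has two new ingredients.

1. We replace a block of the matrix by a *$q$-core*: a submodule of its cokernel that has $O(s)$ generators and agrees with the cokernel after multiplication by $q$. This agreement survives when the block is joined to the rest of the matrix. Over a balanced hierarchy of blocks, the elements $q$ have total length only $\tilde O(nb/s)$.
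2. We give a representation of structured cokernels $G$ that is closed under $G\mapsto p^hG$ with no growth in width. It yields Smith forms modulo $p^e$ by divide and conquer on $e$.

To recover the torsion near $p^k$, we undo only the compressions whose $q$ is divisible by $p^k$. High precision is therefore used only on small matrices.

**Outline.** Section 2 collects known tools. Section 3 introduces the hierarchy of cores, and Section 4 constructs it. Section 5 gives the modular algorithm. Section 6 combines the two and derives the applications.

**Notations.** We fix a feasible exponent $\omega>2$ for matrix multiplication. For $a\neq0$, its *size* $\lg a$ is $\log_2|a|$ or $\deg a$. The size of a matrix is the largest size of its entries. An *operation* is a bit operation or an operation in $K$, and $\tilde O$ hides factors polylogarithmic in the dimensions and sizes. Divisors are taken positive or monic. Modules are finitely generated, and $\langle\cdot\rangle$ denotes a generated submodule. For a polynomial matrix $P$, $\sigma(P)$ is the sum of the degrees of its nonzero rows.

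## 2. Preliminaries

### 2.1. Cokernels and layers

The *cokernel* of an $m\times n$ matrix $A$ is $G(A)=R^{1\times n}/R^{1\times m}A$. Columns are generators and rows are relations.

The torsion submodule of a module $G$ is $\operatorname{tor}G\cong\bigoplus_iR/d_i(G)$. We number the invariant factors from the largest, so $d_{i+1}\mid d_i$, and $d_i=1$ for large $i$. Their product is the *order* $|\operatorname{tor}G|$. For $G=G(A)$, this order divides every minor of $A$ of dimension $\operatorname{rank}A$. Computing the Smith form of $A$ amounts to computing the rank of $G(A)$ and its $d_i$.

For a nonzero non-unit $p$, not necessarily prime, the *layers* of $G$ are
$$L_t^p(G)=p^tG/p^{t+1}G,\qquad t\ge0 .$$

**Lemma 3.** *Let $F$ be a torsion module with invariant factors $d_i$, and let $c\neq0$. Then*
$$d_i(cF)=\frac{d_i}{\gcd(d_i,c)},\qquad d_i\big(L^p_t(F)\big)=\frac{\gcd(d_i,p^{t+1})}{\gcd(d_i,p^t)} .$$

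*Proof.* The formulas hold for cyclic modules. Both right-hand sides are monotone in $d_i$ for divisibility, as one checks prime by prime. ∎

### 2.2. Dense algorithms

The matrices below have $O(m)$ rows and columns.

**(D1) Modular matrices.** Given $M$ over $R/q$, one computes an invertible $U$ with $UM$ upper triangular in $\tilde O(m^\omega\lg q)$ operations. Inverting an invertible matrix has the same cost. For $R=\mathbb Z$, so does finding invertible $U,V$ with $UMV$ diagonal (Hafner and McCurley, 1991; Storjohann, 2000, Chapters 3 and 7).

**(D2) Integer matrices.** Let $M$ be nonsingular of size $\kappa$. A Las Vegas algorithm computes its Smith form $S$ and integer matrices $\bar V,\bar U$ with
$$M^{-1}\equiv\bar VS^{-1}\bar U\pmod{\mathbb Z}$$
in $\tilde O(m^\omega\kappa)$ operations (Birmpilis, Labahn and Storjohann, 2023, Section 9). Column $i$ of $\bar V$ and row $i$ of $\bar U$ are reduced modulo $S_{ii}$. The rank of any integer matrix is found within the same cost, with small error probability, modulo a random prime.

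**(D3) Polynomial matrices.** For matrices of degree at most $\kappa$, each of the following costs $\tilde O(m^\omega\kappa)$ operations:

- the Popov basis, which is reduced, of the row or column module (Neiger, Rosenkilde and Solomatov, 2018);
- exact division by a Popov basis, by expanding the inverse of its pivot submatrix in powers of $1/x$;
- a reduced basis of the left kernel (Zhou, Labahn and Storjohann, 2012);
- the Smith form of a nonsingular matrix, by a Las Vegas algorithm (Storjohann, 2003). A small field is replaced by an extension of logarithmic degree.

We also use three classical properties of a row reduced matrix $Y$ (Forney, 1975).

- For every polynomial vector $v$, $\deg v\le\deg(vY)$.
- If $Y$ is a basis of the row module of $P$, then $\deg Y\le\deg P$ and $\sigma(Y)\le\sigma(P)$.
- If $Y$ is a basis of the left kernel of a matrix $P$ of full column rank, then $\sigma(Y)\le\sigma(P)$. Indeed, $\sigma(Y)$ is the largest degree of a maximal minor of $Y$. Up to constants, these minors are the complementary minors of $P$ divided by their gcd.

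**(D4) Ring elements.** A *coprime base* of a family is a set of pairwise coprime non-units such that each member of the family is a product of their powers. A base and the factorizations over it are computed in time quasi-linear in the total length, using only products, exact divisions and gcds (Bernstein, 2005). Reducing one element modulo many others, and Chinese remaindering, are also quasi-linear (von zur Gathen and Gerhard, 2013).

### 2.3. Random combinations

A *random combination* of a family has independent uniform coefficients in $\{0,1\}$. The following estimate is standard; its argument appears in Odlyzko (1988).

**Lemma 4.** *Let a finite family span a space of dimension $r$ over any field. Then $r$ random combinations form a basis with probability at least $1/4$. If $r\le2s$, then $8s$ random combinations span the space with probability at least $1-e^{-s}$.*

*Proof.* Given a subspace of codimension $j$, choose $j$ members of the family that are independent modulo it, and fix the other coefficients. This shows that a random combination lies in the subspace with probability at most $2^{-j}$. The first claim follows from $\prod_{j\ge1}(1-2^{-j})>1/4$.

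For the second, each combination enlarges a proper span with probability at least $1/2$. By Hoeffding's inequality, fewer than $2s$ successes occur in $8s$ fair trials with probability at most $e^{-s}$. ∎

## 3. A new structured representation for cokernels

### 3.1. Assembly trees

We first bring all inputs to a common form.

**Definition 5.** An *assembly tree* for $A$ is a rooted binary tree in which each leaf $u$ holds a set of rows and a set $C_u$ of columns. The row sets partition the rows, the sets $C_u$ cover the columns, and the rows of $u$ vanish outside $C_u$.

For any node $u$, let $A_u$ be the submatrix on the rows and columns held by the $N_u$ leaves below $u$. The *boundary* $B_u$ consists of the columns of $A_u$ that are also held by a leaf not below $u$. The tree has *width* $s$ if each leaf holds at most $s$ rows and $s$ columns, and every $|B_u|\le s$.

We write $u_1,u_2$ for the children of $u$. Then $B_u\subseteq B_{u_1}\cup B_{u_2}$, and the root has an empty boundary.

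**Proposition 6.** *Within the cost bound of Theorem 2, its input can be converted to a matrix of size $O(b+\log s)$ with an isomorphic cokernel, together with an assembly tree of width $\tilde O(s)$. The tree has $N=O(n/s)$ leaves and depth $O(\log N)$.*

*Proof.* Adding a generator, along with a relation expressing it in earlier generators, does not change a cokernel. We use this first to reduce case 1 to case 2, as in the sparse embeddings of Chandrasekaran et al. (2005).

A block SSS generator consists of $s\times s$ matrices $A_{ii},X_i,\Theta_i,Y_i,X_i',\Theta_i',Y_i'$, with
$$A_{ij}=X_i\Theta_{i-1}\cdots\Theta_{j+1}Y_j\quad(i>j),\qquad A_{ij}=X'_i\Theta'_{i+1}\cdots\Theta'_{j-1}Y'_j\quad(i<j).$$
Let $g_i$ be the vector of generators of block $i$. Introduce $h_i=\Theta_ih_{i-1}+Y_ig_i$ and $h'_i=\Theta'_ih'_{i+1}+Y'_ig_i$. The relations become $X_ih_{i-1}+A_{ii}g_i+X'_ih'_{i+1}=0$. This gives a matrix of dimension $O(n)$ and bandwidth $O(s)$.

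A Bruhat generator writes the strictly lower part as $A_{ij}=\sum_\gamma l_\gamma(i)r_\gamma(j)$, with one term per pivot $\gamma$. A term is nonzero only if $j$ and $i$ lie in an interval attached to $\gamma$. At most $s$ of these intervals cross any cut, and at most one starts at each index. Indexing $h_i$ by the intervals crossing the end of block $i$ gives a block SSS generator whose $\Theta_i$ have entries in $\{0,1\}$. Each diagonal block involves at most $2s$ pivots and costs one matrix product. The upper part is treated likewise.

For an RRR generator, introduce $h=Yg$ for each factored off-diagonal block $XY$. Place the new rows and columns in the bags of all nodes of the subtree where that block occurs. Place the original rows and columns at their leaves. The dimension is $O(n)$ and the width is $O(s\log n)$.

Now consider case 2. Make the decomposition binary, and charge each vertex to its topmost bag. Proceeding upwards, cut off a connected piece whenever its charge reaches $s$. Merge each piece into one bag, and make the tree binary again. This leaves $O(n/s)$ bags of cardinality $O(s)$.

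Assign each nonzero entry to one bag containing its row and its column. For each row, introduce a generator for every edge of the subtree of bags containing that row. It stands for the partial sum of the row below that edge. The row then splits into one relation per bag of the subtree. Each bag now holds $O(s)$ rows and columns, and the two sides of any tree edge share $O(s)$ columns.

Finally we balance the tree, as in Bodlaender (1988). Split it recursively by deleting edges. Choose them alternately to balance the number of bags and the number of incident edges already deleted. In a tree of degree at most three, either count can be reduced to two thirds of its value plus a constant. So the recursion has depth $O(\log N)$, and each part is incident to $O(1)$ deleted edges. The recursion tree is the required assembly tree. ∎

From now on, $A$ has size at most $b$ and an assembly tree of width $s$, with $N\ge2$ leaves and depth $O(\log N)$. In particular $\sum_uN_u=O(N\log N)$. The target cost is $\tilde O(Ns^\omega b)$.

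### 3.2. Cores

A module is *marked* by a set $B$ if one of its elements is chosen for each $j\in B$. A set of columns of $P$ marks $G(P)$ by the corresponding generators. We write $P\sqcup E$ for the matrix that stacks $P$ and $E$, aligning their common columns and filling with zeros.

**Definition 7.** Let $G$ and $G'$ be marked by $B$, and let $q\ne0$. We call $G'$ a *$q$-core* of $G$, with *defect* $\rho$, if there is an injective homomorphism $G'\oplus R^\rho\to G$ that sends marks to marks and whose image $H$ satisfies $qH=qG$.

One cannot always take $q=1$ and keep few generators. For a prime $p$, mark $\bigoplus_{j=1}^kR/p^{2j-1}$ by the single element $(1,p,\dots,p^{k-1})$. The Ulm sequence of this element has $k$ gaps, so it lies in no proper direct summand (Kaplansky, 1954).

**Lemma 8.** *Let $G'$ be a $q$-core of $G$ with defect $\rho$.*

1. *We have $\operatorname{rank}G=\operatorname{rank}G'+\rho$ and $q\operatorname{tor}G\cong q\operatorname{tor}G'$.*
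2. *A $q'$-core of $G'$ is an $\operatorname{lcm}(q,q')$-core of $G$, and the defects add.*
3. *Let $G=G(P)$ and $G'=G(P')$, and let $E$ share with $P$ and $P'$ only columns of $B$. Then $G(P'\sqcup E)$ is a $q$-core of $G(P\sqcup E)$ with defect $\rho$. Both are marked by $B$ and the columns of $E$.*

*Proof.* The first claim follows from $qH=qG$ and $\operatorname{tor}(qG)=q\operatorname{tor}G$. The second holds because $cH=cG$ for every multiple $c$ of $q$.

For the third, $G(P\sqcup E)=(G\oplus G(E))/\Delta$, where $\Delta$ identifies the two copies of each common column. The marks lie in $G'$, so $\Delta\subseteq G'\oplus G(E)$. Hence $(H\oplus G(E))/\Delta$ is a submodule isomorphic to $G(P'\sqcup E)\oplus R^\rho$. Multiplying it by $q$ gives $qG(P\sqcup E)$. ∎

### 3.3. The hierarchy of cores

**Definition 9.** A *hierarchy of cores* gives each node $u$ a matrix $P_u$, whose columns are $B_u$ and some private columns. For a leaf, $P_u=A_u$. An inner node also has an element $q_u\neq0$ and an integer $\rho_u$. With $\hat P_u=P_{u_1}\sqcup P_{u_2}$ marked by $B_u$, we require that:

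- $G(P_u)$ is a $q_u$-core of $G(\hat P_u)$ with defect $\rho_u$;
- $P_u$ has independent rows and at most $18s$ columns, and $\operatorname{rank}G(P_u)\le|B_u|$;
- $P_u$ and $q_u$ have size $O(N_ub)$.

The matrix $P_{\rm root}$ is then square and nonsingular. Moreover
$$\sum_u\lg q_u=O(Nb\log N).\tag{1}$$

Let $\mathcal U$ be a set of inner nodes that is closed under taking ancestors. Let $A^{\mathcal U}$ stack the matrices $P_u$ of the highest nodes outside $\mathcal U$. Thus $A^{\emptyset}=P_{\rm root}$, and $A^{\mathcal U}=A$ when $\mathcal U$ contains every inner node. The truncated tree is an assembly tree for $A^{\mathcal U}$, of width $O(s)$ and with $|\mathcal U|+1$ leaves.

**Lemma 10.** *The module $G(A^{\mathcal U})$ is a $c$-core of $G(A)$, where $c=\operatorname{lcm}_{u\notin\mathcal U}q_u$. Its rank is $\sum_{u\in\mathcal U}\rho_u$.*

*Proof.* Removing a lowest node $u$ from $\mathcal U$ replaces $\hat P_u$ by $P_u$. These matrices meet the rest of $A^{\mathcal U}$ only in $B_u$, so Lemma 8 applies. For the first claim, remove nodes from the full set until $\mathcal U$ is reached. For the second, continue to the empty set, where the rank is zero. ∎

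The same argument, applied only to the nodes strictly below $u$, shows that
$$G(\hat P_u)\text{ embeds in }G(A_u),\text{ preserving the marks }B_u.\tag{2}$$

## 4. Computing a hierarchy of cores

We process the inner nodes upwards. Call an event *likely* if it fails with probability at most $1/(100N)$. After increasing $s$ and $b$ by $O(\log(Nsb))$, we may assume
$$s2^{-b}\le\frac1{100N},\qquad(1+sNb)e^{-s}\le\frac1{100N}.$$
Randomized dense routines are repeated logarithmically often, so that it is likely that all calls at a node succeed.

Fix an inner node $u$, and put $\kappa=3N_ub$. Write $P=\hat P_u=[P_B\ P_I]$, where $P_B$ holds the marked columns. This matrix has $O(s)$ rows and columns, and size $O(\kappa)$. Let $G=G(P)$, and let $\beta$ be its vector of marks.

Let $\bar G$ consist of the elements of $G$ that some nonzero scalar sends into $\langle\beta\rangle$. The quotient $G/\bar G$ is free, so $G\cong\bar G\oplus R^\rho$. Here $\rho$ is the number of columns of $P_I$ minus its rank. The rank $f$ of $\bar G$ is at most $|B_u|\le s$.

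It suffices to find a short $q$, and a small presentation of a submodule $G'\subseteq\bar G$ that contains the marks and satisfies $qG'=q\bar G$. In both rings, long entries are cut into short ones by partial linearization (Gupta et al., 2012; Birmpilis, Labahn and Storjohann, 2023).

### 4.1. Polynomial matrices

We maintain the additional invariant $\sigma(P_u)\le sN_ub$. It holds at the leaves, and for the children of $u$ it gives $\sigma(P)\le sN_ub$.

**Algorithm 1 (PolyCore).**

1. Compute the column Popov basis $T_0$ of $P_I$, and $Y_0$ with $P_I=T_0Y_0$. Compute the row Popov basis $Y$ of $Y_0$, and $T$ with $P_I=TY$. Let $\bar P$ be the row Popov basis of $[P_B\ T]$.
2. Compute the Smith form of the column Popov basis of $\bar P$. Set $q=d_{s+1}(G(\bar P))$.
3. Let $\Gamma$ consist of the unit rows of the marks and $16s$ random rows over $\{0,1\}$. Compute a reduced basis $[P'\ \ast]$ of the left kernel of $\left[\begin{smallmatrix}\Gamma\\\bar P\end{smallmatrix}\right]$.
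4. Write each row $r$ of $P'$ as $\sum_{j=0}^kx^{j\kappa}r_j$, where $k=\lfloor\deg r/\kappa\rfloor$ and $\deg r_j<\kappa$. Introduce generators $h_1,\dots,h_k$, and put $h_0=h_{k+1}=0$. Replace $r$ by the relations $r_j-h_j+x^\kappa h_{j+1}$ for $0\le j\le k$.
5. Return the resulting matrix $P_u$, with $q_u=q$ and $\rho_u=\rho$.

**Proposition 11.** *Algorithm 1 costs $\tilde O(s^\omega\kappa)$ operations. It is likely that its output satisfies Definition 9 and $\sigma(P_u)\le\sigma(P)$.*

*Proof.* The columns of $T_0$ are independent and lie in the column module of $P_I$. So $Y_0$, and hence $Y$, has a polynomial right inverse. A unimodular change of the unmarked generators therefore turns $P$ into $[P_B\ T\ 0]$. Since $T$ has full column rank, $G(\bar P)\cong\bar G$.

As $T_0$ is column reduced, $\deg Y_0\le\deg P_I$. As $Y$ is row reduced, no row of $T$ has larger degree than the same row of $P_I$. Hence $\sigma(\bar P)\le\sigma(P)$, and every call to (D3) is on matrices of degree $O(\kappa)$. This gives the cost.

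The order of $\operatorname{tor}\bar G$ has degree at most $\sigma(\bar P)\le s\kappa$ and is divisible by $q^{s+1}$. Thus $\deg q\le\kappa$. By Lemma 3, $q\bar G$ is generated by $s+f\le2s$ elements.

Let $\Gamma_1$ and $\Gamma_2$ be the two halves of the random rows. By Lemma 4, $\bar G/\langle\Gamma_1\rangle$ is a torsion module except with probability $e^{-s}$. Its order then divides a nonzero minor of $\left[\begin{smallmatrix}\Gamma_1\\\bar P\end{smallmatrix}\right]$, so it has at most $sNb$ prime factors. The module $q\bar G/q\langle\Gamma\rangle$ is a quotient of it.

For each such prime $p$, the space $q\bar G/pq\bar G$ has dimension at most $2s$. By Lemma 4 it is spanned by $q\Gamma_2$, except with probability $e^{-s}$. It is therefore likely that $q\bar G=q\langle\Gamma\rangle$.

The matrix $P'$ presents $G'=\langle\Gamma\rangle$ on at most $17s$ generators. Its rows are independent because those of $\bar P$ are. The bound on reduced kernel bases gives $\sigma(P')\le\sigma(\bar P)$. Step 4 preserves the cokernel, the independence of the rows and the value of $\sigma$. It adds at most $\sigma(P')/\kappa\le s$ generators and leaves degree at most $\kappa$. ∎

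### 4.2. Integer matrices

Over $\mathbb Z$, lattice reduction is not available within our cost. We instead choose generators whose real coordinates are bounded.

**Algorithm 2 (IntCore).**

1. Compute $\rho$ and $f$ from the ranks of $P$ and $P_I$. Draw a uniform $f\times|B_u|$ matrix $W$ over $\{0,\dots,2^b-1\}$, and put $w=W\beta$.
2. Decompose $F=\bar G/\langle w\rangle$ into cyclic groups (Lemma 13).
3. Set $q=d_{s+1}(F)$, and extract a subgroup $F'$ with at most $3s$ generators (Lemma 14).
4. Return a presentation $P_u$ of the preimage $G'$ of $F'$ in $\bar G$ (Lemma 15), with $q_u=q$ and $\rho_u=\rho$.

**Lemma 12.** *It is likely that $w$ is a basis of $\bar G\otimes\mathbb Q$ in which the marks have coordinates at most $2\sqrt s$ in absolute value. In that case $F$ is finite and $\lg|F|\le s\kappa$.*

*Proof.* Choose a basis of $\bar G\otimes\mathbb R$ in which the coordinate matrix $\Omega$ of the marks has orthonormal columns. Fix all rows of $W\Omega$ except row $i$, and take a unit vector $\nu$ orthogonal to them.

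Some entry of $\Omega\nu$ has absolute value at least $1/\sqrt s$. Once the other entries of $W_i$ are fixed, at most one value of the matching entry gives $|W_i\Omega\nu|<1/(2\sqrt s)$. So, except with probability $s2^{-b}$, every row of $W\Omega$ is at distance at least $1/(2\sqrt s)$ from the span of the others. The columns of $(W\Omega)^{-1}$ then have norm at most $2\sqrt s$. This bounds the coordinates $\Omega(W\Omega)^{-1}$ of the marks.

By (2), $F$ embeds in $\operatorname{tor}(G(A_u)/\langle w\rangle)$. Hence $|F|$ divides a nonzero minor of $A_u\sqcup W$. This matrix has at most $2N_us$ rows, each of norm at most $\sqrt s\,2^b\le2^{3b/2}$. Hadamard's inequality gives the bound. ∎

Let $\xi:\bar G\to\mathbb Q^f$ give the coordinates in the basis $w$. It induces a homomorphism $\chi:F\to(\mathbb Q/\mathbb Z)^f$.

A *decomposition* of a subgroup $\bigoplus_i\langle\phi_i\rangle$ of $F$ containing the images of the marks consists of three items: the orders of the $\phi_i$, the coordinates of the marks, and the values $\chi(\phi_i)$. The elements $\phi_i$ themselves are never needed. The next proof combines random projections prime by prime, as in Giesbrecht (2001).

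**Lemma 13.** *With likely success, $\tilde O(s^\omega\kappa)$ operations suffice to compute:*

- *a decomposition of $F$ with orders $d_i(F)$;*
- *a prime $\ell\nmid|F|$ of size $O(\log(s\kappa))$, and $\xi(\beta)$ modulo a prescribed power of $\ell$ of size $O(\kappa)$.*

*Proof.* Let $M=P\sqcup W$, of rank $r=\operatorname{rank}P+f$. Then $F=\operatorname{tor}G(M)$. Let $E$ hold the unit rows of the marks, and let $C=\left[\begin{smallmatrix}0\\I_f\end{smallmatrix}\right]$.

The rows of $E$ lie in the rational row space of $M$. Since $w$ is independent, $yM=0$ implies $yC=0$, so the columns of $C$ lie in the rational column space of $M$. We also have $\xi(yM)=yC$ whenever $y$ is rational and $yM$ is integral.

The Smith form of $M$ shows that there are integer matrices with
$$M=Y_1M_0Y_2,\qquad E=E_0Y_2,\qquad C=Y_1C_0 .$$
Here $M_0$ is nonsingular of dimension $r$, while $Y_1$ has an integer left inverse and $Y_2$ an integer right inverse. We do not compute them. In these terms $F=G(M_0)$, the marks are the rows of $E_0$, and $\xi(vY_2)=vM_0^{-1}C_0$.

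A *trial* draws random matrices $U,V$ over $\{0,1\}$ such that $M'=UMV$ is $r\times r$. With $U_0=UY_1$ and $V_0=Y_2V$,
$$M'=U_0M_0V_0,\qquad EV=E_0V_0,\qquad UC=U_0C_0 .$$
Call a prime $p$ *good* for the trial if it does not divide $\det U_0\det V_0$. Then $v\mapsto vV_0$ identifies the $p$-primary parts of $F$ and $G(M')$. On these parts it carries the marks to $EV$, and $\chi$ to $v\mapsto vM'^{-1}UC$.

By Lemma 4, a given prime is good with probability at least $1/16$. Make two series of $O(\log(Ns\kappa))$ trials. The first is meant to produce a nonsingular $M'$, for which all but $O(s\kappa)$ primes are good. The second is meant to cover those remaining primes. By a union bound, it is likely that every prime is good for some trial.

In that case $|F|$ is the gcd of the determinants $\det M'$. The good primes of a trial are those not dividing $\det M'/|F|$. Using gcds, we split $|F|$ into pairwise coprime factors, one per nonsingular trial, each containing only primes good for that trial.

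Apply (D2) to each nonsingular $M'$. The map $v\mapsto vM'^{-1}\bmod\mathbb Z$ has the row lattice of $M'$ as its kernel, so its image has order $\det S$. It factors through the map $v\mapsto v\bar V$ to $\bigoplus_i\mathbb Z/S_{ii}$, a group of the same order. Hence $\bar V$ induces an isomorphism from $G(M')$ to this group. In it, the marks have coordinates $EV\bar V$, and the values of $\chi$ are the rows of $S^{-1}\bar UUC$.

Since $\lg\det S=O(s\kappa)$, the columns of $\bar V$ can be cut into $O(s)$ columns of size $\kappa$, and likewise the rows of $\bar U$. Both products thus cost $\tilde O(s^\omega\kappa)$.

From each trial, keep the primary part belonging to its factor of $|F|$. Merge the $i$-th cyclic summands of these parts by Chinese remaindering. This is quasi-linear in the $\tilde O(s^2\kappa)$ bits of data.

Finally, $\xi(\beta)=EVM'^{-1}UC$ for any nonsingular trial. Take a random short prime $\ell\nmid\det M'$, and evaluate this expression by (D1). ∎

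**Lemma 14.** *Let $q=d_{s+1}(F)$. Then $\lg q\le\kappa$. In $\tilde O(s^\omega\kappa)$ operations one computes a decomposition of a subgroup $F'$ with at most $3s$ summands, whose preimage $G'\subseteq\bar G$ contains the marks and satisfies $qG'=q\bar G$.*

*Proof.* The bound holds because $q^{s+1}$ divides $|F|$. Write $F=F_1\oplus F_2$, where $F_1$ consists of the $s$ largest summands. Then $qF_2=0$, so we can compute in $F_2$ by (D1) modulo $q$.

Triangularize the matrix whose rows are the values of $q\chi$ on the generators of $F_2$. It has $f$ columns, so this gives at most $f$ elements whose images generate $\chi(F_2)$. Add the $F_2$-components of the marks. Let $F_2'$ be generated by these at most $2s$ elements, and put $F'=F_1\oplus F_2'$.

To decompose $F_2'$, scale coordinates to embed $F_2$ in a power of $\mathbb Z/q$. Let $\Gamma$ hold the generators of $F'_2$, and make $U\Gamma V$ diagonal. The rows of $U\Gamma$ generate independent cyclic subgroups, whose orders are read from the diagonal. The matrix $U^{-1}$ gives the coordinates of the marks, and $U\chi(\Gamma)$ gives the values of $\chi$.

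Now let $g\in\bar G$. Since $\chi(F_2')=\chi(F_2)$, there is $g'\in G'$ such that $g-g'$ maps into $F_2\cap\ker\chi$. Then $\xi(g-g')$ is integral. Changing $g'$ by an element of $\langle w\rangle$ makes it zero. Now $q(g-g')$ lies in $\langle w\rangle$ and has zero coordinates, so $qg=qg'$. ∎

**Lemma 15.** *In $\tilde O(s^\omega\kappa)$ operations one computes a presentation of the marked module $G'$ with independent rows, at most $6s$ columns and size at most $\kappa+\log_2(6s)$.*

*Proof.* Write $F'=\bigoplus_i\langle\phi_i\rangle$, with orders $a_i$. Let the mark $\beta_c$ have coordinates $\mu_{ci}\in[0,a_i)$. Put $X=2^\kappa$, and expand $a_i=\sum_{j<n_i}a_{ij}X^j$ and $\mu_{ci}=\sum_{j<n_i}\mu_{cij}X^j$, where $n_i$ is the number of digits of $a_i$. By Lemma 12, $\sum_in_i\le3s+\lg|F|/\kappa\le4s$.

For $j<n_i$, let $g_{ij}\in G'$ be the unique lift of $X^j\phi_i$ with $\xi(g_{ij})\in[0,1)^f$. The generators will be the marks, $w$ and the $g_{ij}$. Consider the expressions
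$$Xg_{ij}-g_{i,j+1}\ \ (j<n_i-1),\qquad\sum_ja_{ij}g_{ij},\qquad\beta_c-\sum_{i,j}\mu_{cij}g_{ij}.\tag{3}$$
Each expression $z$ vanishes in $F$, so it satisfies the relation $z=\xi(z)w$. The vector $\xi(z)$ is integral, with entries at most $2\sqrt s+4sX\le6sX$ in absolute value.

The module presented by these relations maps onto $G'$. The map is injective on $\langle w\rangle$, since $w$ is independent in $G'$. Modulo $\langle w\rangle$ it is the isomorphism $\bigoplus_i\mathbb Z/a_i\to F'$. It is therefore an isomorphism. There are exactly $f$ fewer relations than generators, so the relations are independent.

It suffices to compute each $\xi(z)$ modulo the least power of $\ell$ exceeding $12sX$. Lemma 13 gives $\xi(\beta)$. The vector $\xi(g_{i0})$ is the fractional part of $\chi(\phi_i)$, and its denominator divides $a_i$. One division per entry gives its first $n_i$ digits in base $X$. The vector $\xi(g_{i,j+1})$ equals $X\xi(g_{ij})$ minus the next digit. These steps cost $\tilde O(s^2\kappa)$ in total, and one matrix product then evaluates (3). ∎

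**Theorem 16.** *Over $\mathbb Z$ or $K[x]$, a hierarchy of cores is computed with probability at least $9/10$ in $\tilde O(Ns^\omega b)$ operations.*

*Proof.* Apply Proposition 11, or Lemmas 12–15, at each inner node. The bounds on the dimensions and size of $P_u$ depend only on $s$ and $\kappa=3N_ub$, so no constant accumulates along the tree. Each node relies on fewer than ten likely events. The total cost is $\sum_u\tilde O(s^\omega N_ub)$. A run that exceeds this bound is stopped. ∎

## 5. Computing the layers of a cokernel

Fix a nonzero non-unit $p$, not necessarily prime. Let $\mathcal O$ be the ring of fractions whose denominators are coprime to $p$. Then $\mathcal O/p^e=R/p^e$, and tensoring with $\mathcal O$ does not change the layers $L_t^p$. A matrix over $\mathcal O$ has a left inverse if and only if it has one modulo $p$. This section is deterministic.

### 5.1. Networks

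**Definition 17.** A *network* is a rooted binary tree with a left invertible matrix $Q_u=[Z_u\ S_u]$ over $\mathcal O$ at each node. Each $Q_u$ has $O(s)$ rows and columns, and $S_{\rm root}$ is empty.

A leaf receives a row vector $a_u=(y_u,\bar y_u)$, split in two parts. An inner node receives $a_u=(a_{u_1}S_{u_1},\,a_{u_2}S_{u_2})$. Every node outputs $z_u=a_uZ_u$. This defines a linear map $\Phi(y,\bar y)=(z_u)_u$ with values in some $\mathcal O^m$. The *module of the network* is
$$G(\Phi)=\mathcal O^m/\operatorname{im}\Phi(\cdot,0).$$

The map $\Phi$ is onto. Indeed, each $a_u\mapsto a_uQ_u$ is onto, so prescribed outputs can be met by choosing the $a_u$ from the root downwards.

An assembly tree gives a network with module $G(A)\otimes\mathcal O$, as follows.

- At a leaf, take $Q_u=\left[\begin{smallmatrix}A_u\\I\end{smallmatrix}\right]$.
- At an inner node, index the rows of $Q_u$ by the disjoint union of $B_{u_1}$ and $B_{u_2}$, and its columns by their union. Put a one where the indices agree, and zeros elsewhere.
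- In both cases, $S_u$ consists of the columns in $B_u$.

Each $Q_u$ contains an identity submatrix with all its columns, so it is left invertible. Each column of $A$ is output exactly once, at the lowest common ancestor of the leaves holding it. Therefore $\Phi(y,0)=yA$.

### 5.2. Multiplying the module by a power of $p$

The next algorithm is an analogue of the orthogonal sweeps used for hierarchical generators (Chandrasekaran, Gu and Pals, 2006). Left invertible matrices take the place of matrices with orthonormal columns.

**Algorithm 3 (Scale).** The input is a network modulo $p^e$, lifted arbitrarily to $R$, and $c=p^h$ with $1\le h\le e$. At each node, from the leaves upwards:

1. Set $D_u=\operatorname{diag}(I,cI)$ at a leaf, matching $(y_u,\bar y_u)$. Otherwise set $D_u=\operatorname{diag}(E_{u_1},E_{u_2})$.
2. By (D1), compute a left invertible $Q'_u=[Z_u'\ S_u']$ and a square upper triangular $T_u$ such that
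$$D_uQ_u\equiv Q'_uT_u\pmod{p^{e+h}},\qquad T_u=\begin{bmatrix}H_u&J_u\\0&E_u\end{bmatrix}.$$
The blocks match those of $[Z_u\ S_u]$.

Return the network $\Phi'$ of the matrices $Q_u'$, which has the same dimensions as $\Phi$, and the blocks $H_u$.

We say that a list $\Lambda$ of divisors of $p$ *describes* a module if that module has a filtration with successive quotients $R/\lambda$, for $\lambda\in\Lambda$.

**Lemma 18.** *On a network with $N$ leaves, Algorithm 3 costs $\tilde O(Ns^\omega e\lg p)$ operations. For $t+h<e$,*
$$L_t^p(G(\Phi'))\cong L_{t+h}^p(G(\Phi)).$$
*If $h=1$, the gcds of $p$ with the diagonal entries of the $H_u$ describe $L_0^p(G(\Phi))$.*

*Proof.* The cost follows from (D1). Lift all computed matrices to $R$, keeping the $T_u$ triangular.

We first show by induction that $D_u$ is nonsingular and $cD_u^{-1}$ has entries in $\mathcal O$. This is clear at a leaf. If it holds at $u$, then
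$$\tilde Q_u:=D_u^{-1}Q'_uT_u\equiv Q_u\pmod{p^e}.$$
So $\tilde Q_u$ has a left inverse $V$ over $\mathcal O$, and $V(cD_u^{-1})Q_u'\,T_u=cI$. Hence $cT_u^{-1}$ and its block $cE_u^{-1}$ have entries in $\mathcal O$, which continues the induction. It also shows that the diagonal entries of $T_u$ divide $c$ in $\mathcal O$.

The $\tilde Q_u$ form a network $\tilde\Phi\equiv\Phi\pmod{p^e}$. Its module $\tilde G$ therefore has the same layers as $G(\Phi)$ for $t<e$. For this network the identities $D_u\tilde Q_u=Q_u'T_u$ are exact.

Run $\tilde\Phi$ on $(y,c\bar y)$ and $\Phi'$ on $(y,\bar y)$, using primes for the second run. We claim that $a_u=a'_uD_u+\delta_u$, where $\delta_u$ is an $\mathcal O$-linear function of the outputs $z'$ strictly below $u$. At a leaf, $\delta_u=0$. If the claim holds at $u$, then
$$a_u\tilde Q_u=\big(z_u'H_u,\ \ z_u'J_u+a_u'S_u'E_u\big)+\delta_u\tilde Q_u .$$
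The second block gives the claim at the parent. The first block gives
$$\tilde\Phi(y,c\bar y)=\Phi'(y,\bar y)\,T.\tag{4}$$
With children ordered before their parents, $T$ is upper triangular with diagonal blocks $H_u$.

Let $\tilde M=\operatorname{im}\tilde\Phi(\cdot,0)$ and $M'=\operatorname{im}\Phi'(\cdot,0)$. Both networks are onto, so (4) gives $\tilde M+c\,\mathcal O^m=\mathcal O^mT$. Setting $\bar y=0$ gives $\tilde M=M'T$. Consequently
$$c\tilde G=\mathcal O^mT/M'T\cong G(\Phi'),\qquad\tilde G/c\tilde G=\mathcal O^m/\mathcal O^mT .$$
The first identity proves the claim on layers. The second proves the last claim, because $T$ is triangular and nonsingular. ∎

### 5.3. Divide and conquer on the precision

**Algorithm 4 (Layers).** The input is a network $\Phi$ modulo $p^e$, where $e$ is a power of two.

1. If $e=1$, run Scale with $h=1$, and return the list given by Lemma 18.
2. Otherwise obtain $\Phi'$ from Scale with $h=e/2$.
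3. Return the lists for $\Phi$ modulo $p^{e/2}$, followed by those for $\Phi'$ modulo $p^{e/2}$.

**Theorem 19.** *Let a matrix $A$ with an assembly tree of width $O(s)$ and $N$ leaves be given modulo $p^e$. Then lists $\Lambda_0,\dots,\Lambda_{e-1}$ describing the layers $L_t^p(G(A))$ are computed deterministically in $\tilde O(Ns^\omega e\lg p)$ operations. Each list has $O(Ns)$ entries.*

*Proof.* Round $e$ up to a power of two, lifting $A$ arbitrarily. This does not affect the requested layers. Run Algorithm 4 on the network of $A$.

The layers with $t<e/2$ depend only on $\Phi$ modulo $p^{e/2}$. By Lemma 18, the remaining ones are the first $e/2$ layers of $G(\Phi')$. Correctness follows by induction. The cost satisfies $C(e)=2C(e/2)+\tilde O(Ns^\omega e\lg p)$. ∎

**Corollary 20.** *For an input as in Theorem 2 and a prime $p$ of $R$, the Smith form of $A$ over $R/p^e$ is computed deterministically in $\tilde O(ns^{\omega-1}(b+e\lg p))$ operations.*

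*Proof.* Apply Proposition 6 and Theorem 19. Each list entry is $1$ or $p$, so the lists give the dimensions of the layers. These dimensions determine $G(A)/p^eG(A)$. ∎

## 6. Computing the Smith form

### 6.1. Recovering the lost torsion

Let $G=G(A)$ and $Q=\operatorname{lcm}_uq_u$. The root of the hierarchy determines $Q\operatorname{tor}G$. It remains to find the elements $\gcd(d_i(G),Q)$.

As in the dense algorithms of Storjohann (2003) and Birmpilis, Labahn and Storjohann (2020), we trade dimension against precision. Here the hierarchy supplies a separate small matrix for each modulus. We do not factor $Q$ into primes. Instead we split a modulus whenever the computation exposes a factor, following Della Dora, Dicrescenzo and Duval (1985).

For an element $p$ of a coprime base of the $q_u$, let $v_p(q_u)$ be its exponent in $q_u$, and let $e_p=\max_uv_p(q_u)$. Let $\mathcal U_{p,k}$ consist of the nodes with $v_p(q_u)\ge k$ and their ancestors.

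**Algorithm 5 (Smith).**

1. Compute a hierarchy of cores, and the invariant factors $d_i^0$ of $G(P_{\rm root})$.
2. Compute a coprime base $\mathcal P$ of the $q_u$. Declare its elements active.
3. While active elements remain, perform a round that treats each active $p$ as follows.
   - (a) For each power of two $k\le e_p$, run Layers on $A^{\mathcal U_{p,k}}$ modulo $p^{2k}$. For $k-1\le t\le2k-2$, keep the list $\Lambda_t$ and set $r_t=\sum_{u\in\mathcal U_{p,k}}\rho_u$.
   - (b) Compute a coprime base of $p$ and the entries of these lists. Write $p=\prod_\pi\pi^{\alpha_\pi}$, and replace $p$ in $\mathcal P$ by these $\pi$.
   - (c) If $\alpha_\pi\ge2$, make $\pi$ active for the next round. If $\alpha_\pi=1$, declare $\pi$ finished, and set $\nu_t(\pi)=\#\{\lambda\in\Lambda_t:\pi\mid\lambda\}-r_t$ for $t<e_\pi$.
4. Return $\operatorname{rank}G=\sum_u\rho_u$ and
$$d_i(G)=\frac{d_i^0}{\gcd(d_i^0,Q)}\ \prod_{\pi\in\mathcal P}\pi^{\#\{t<e_\pi\,:\,\nu_t(\pi)\ge i\}}.\tag{5}$$

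**Theorem 21.** *With probability at least $3/4$, Algorithm 5 computes the rank and invariant factors of $G(A)$ in $\tilde O(Ns^\omega b)$ operations.*

*Proof.* Only Step 1 is randomized. By Theorem 16, and (D2) or (D3) applied to $P_{\rm root}$, it succeeds with the stated probability and cost. Assume that it does.

*Correctness.* The ranges of $t$ in Step 3(a) cover $0\le t<e_p$. Fix $k$, and put $\mathcal U=\mathcal U_{p,k}$. By Lemma 10, $G(A^{\mathcal U})$ has rank $r_t$ and is a $c$-core of $G$, where $c$ divides $p^{k-1}$ in $\mathcal O$. For $t$ in the range of $k$, Lemma 8 therefore gives
$$L_t^p(G(A^{\mathcal U}))\cong L_t^p(\operatorname{tor}G)\oplus(R/p)^{r_t}.\tag{6}$$

Suppose $\alpha_\pi=1$. Then $\pi$ is coprime to $p/\pi$, and $e_\pi=e_p$. Taking the part supported on the prime divisors of $\pi$ turns $L_t^p$ into $L_t^\pi$.

Every $\lambda\in\Lambda_t$ divides $p$, and is either divisible by $\pi$ or coprime to it. So $L_t^\pi(G(A^{\mathcal U}))$ is an $R/\pi$-module with a filtration whose nonzero quotients are all $R/\pi$. Such a filtration splits, and the module is free. By (6) and uniqueness of invariant factors, $L_t^\pi(\operatorname{tor}G)$ is free of rank $\nu_t(\pi)$.

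Write $d_i=d_i(G)$. By Lemma 3, $\gcd(d_i,\pi^{t+1})/\gcd(d_i,\pi^t)$ equals $\pi$ if $i\le\nu_t(\pi)$, and equals $1$ otherwise. Since $Q=\prod_\pi\pi^{e_\pi}$, the product in (5) is $\gcd(d_i,Q)$.

Lemma 10 with $\mathcal U=\emptyset$, together with Lemma 8, gives $Q\operatorname{tor}G\cong QG(P_{\rm root})$. By Lemma 3, the first factor in (5) is $d_i/\gcd(d_i,Q)$. This proves (5). The rank is given by Lemma 10.

*Cost.* An element that stays active satisfies $\lg\pi\le\frac12\lg p$. Non-units have size at least one, so there are $O(\log(Nb))$ rounds.

The tree has depth $O(\log N)$, and the powers of two up to $v$ sum to less than $2v$. In each round, (1) therefore gives
$$\sum_p\sum_k|\mathcal U_{p,k}|\,k\lg p\ \le\ O(\log N)\sum_u\sum_pv_p(q_u)\lg p\ \le\ O(\log N)\sum_u\lg q_u=\tilde O(Nb).\tag{7}$$
By Theorem 19, the calls to Layers in one round cost $\tilde O(Ns^\omega b)$ in total.

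To prepare these calls, reduce each entry of each $P_u$ simultaneously by all moduli needed at $u$, using (D4). By (7) and $\sum_uN_u=O(N\log N)$, this costs $\tilde O(Ns^2b)$.

Again by (7), the lists have total length $\tilde O(Nsb)$, which bounds the cost of Steps 3(b) and 3(c). Step 4 takes $O(s)$ gcds with $Q$, and multiplies factors of total size $\lg|\operatorname{tor}G|=O(Nsb)$. ∎

Theorem 2 follows from Proposition 6 and Theorem 21.

### 6.2. Frobenius forms and other applications

**Corollary 22.** *There are Monte Carlo algorithms for the following problems. Tree decompositions are assumed to have $O(n)$ bags.*

a. *The Frobenius normal form of $M\in K^{n\times n}$, in $\tilde O(ns^{\omega-1})$ operations over any field $K$. The matrix is given by a block SSS, RRR or Bruhat generator of order $s$, or with a tree decomposition of $xI-M$ of width $s$. In particular, this gives the minimal polynomial and decides whether two such matrices are similar.*

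b. *The integer homology groups, including torsion, of a simplicial complex with $n$ faces, in $\tilde O(ns^{\omega-1})$ bit operations, given a tree decomposition of width $s$ of its Hasse diagram.*

c. *The sandpile group of a simple planar graph with $n$ vertices, in $\tilde O(n^{(\omega+1)/2})$ bit operations.*

d. *The solvability of $yA=c$ over $R$, in $\tilde O(ns^{\omega-1}b)$ operations, for $A$ as in Theorem 2 and $c$ of size at most $b$.*

*Proof.*

a. The Frobenius form consists of the companion blocks of the invariant factors of $xI-M$. A generator of $M$ gives one of $xI-M$ of degree one.

b. The homology is determined by the Smith forms of the boundary matrices. Their graphs are subgraphs of the Hasse diagram, and there are $O(\log n)$ of them.

c. The group is the torsion of the cokernel of the Laplacian, whose entries have size $O(\log n)$. Recursive use of the separator theorem of Lipton and Tarjan (1979) gives a tree decomposition of width $O(\sqrt n)$.

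d. Append $c$ as a row, after the reduction to case 2 in Proposition 6, and add it to every bag. The new cokernel is a quotient of the old one. A surjection between isomorphic finitely generated modules is injective. So the two cokernels are isomorphic exactly when $c$ lies in the row module of $A$. ∎

With $\omega<2.372$ (Alman et al., 2025), the bound in item c is $O(n^{1.69})$.

Three limitations remain. The algorithm is Monte Carlo, through the construction of the cores. Theorem 2 needs a generator with entries in $R$, so it does not cover a generator of an integer matrix computed over $\mathbb Q$; this restriction does not affect Corollary 22a. Finally, we obtain the normal forms without their transformation matrices. These may be dense, and we do not know how to compute a structured representation of them within the same cost.
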